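# Learning to Rank under Strategic Corruption: A First-Moment Approach

Claude

*Autonomous unpublished manuscript*

A learner ranks $N$ agents for $T$ periods, using noisy signals that the agents can pay to inflate. Li, Feng, and Chen proved that the Experiment-Then-Commit policy has regret $\mathcal O(\min\{N\log T,N^3\})$ under an explicit strategy profile, and that this profile is an $\mathcal O(\log T/T+1/N)$-equilibrium. We give a short proof of their theorem that also removes both logarithms. The regret is $\mathcal O(N)$ uniformly in $T$, and the gain from any deviation is $\mathcal O(1/T+1/N)$. Neither order can be improved for this policy and profile.

Both guarantees come from one estimate on an agent's committed position, proved by counting the grid points in an interval of random length. The argument uses no concentration inequality, no intermediate game, and no reduction from dynamic to static strategies. Noise of finite variance is enough.

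*Key words:* learning to rank, strategic manipulation, large contests, approximate equilibrium, first-moment method

## 1. Introduction

Consider a platform that repeatedly orders $N$ sellers on a page and learns their qualities from their sales. Good positions are valuable, so sellers buy fake orders to look better than they are (Golrezaei et al. 2023, Jin et al. 2023). When each seller chooses how much to spend, the corruption can grow linearly with the horizon $T$, and regret bounds that scale with the amount of corruption become uninformative.

Li, Feng, and Chen (n.d.), henceforth LFC, showed that the platform can nevertheless do well. Their policy, Experiment-Then-Commit (ETC), collects signals for $\tau$ periods, sorts the agents once, and keeps that order. If rewards are supermodular in quality and position, there is an approximate equilibrium in which better agents inflate more, so the corrupted data point to nearly the right ranking.

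Their proof bounds the probability that two well-separated agents are misordered. This requires a threshold for being well separated, which introduces a factor $\log T$. A second argument is then needed to show that regret stays bounded in $T$, and it gives order $N^3$. However, both guarantees concern expected rewards, which are controlled by the *mean* error in an agent's position. This suggests the question: *can that mean be bounded directly, so that one estimate gives the whole theorem?*

### 1.1. Overview of Main Results

We show that it can. The main theorem of LFC consists of their equilibrium guarantee (their Theorem 4) and regret guarantee (their Theorem 5) for the profile in their Theorem 3. We prove all three statements from the model's definitions, in three steps.

1. *Step 1: The equilibrium in the limit.* With a continuum of agents, each inflation level buys a definite position. A standard integral inequality shows that each agent prefers the position equal to his quality (Theorem 1).

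2. *Step 2: A position estimate.* In the finite market, an agent who pays for position $x$ can outrank an opponent only if that opponent's quality is at most $x$ plus a random margin of mean $\mathcal O(1/T)$. The margin has the same distribution for every opponent. In expectation, therefore, we need only count the grid points of one interval (Lemma 1).

3. *Step 3: The two guarantees.* Since rewards are Lipschitz in position, the estimate yields the following, with explicit constants $K$ and $L$ that do not depend on $N$ or $T$ when $\tau$ is fixed.
   - *Approximate equilibrium (Theorem 2).* No deviation, adaptive or otherwise, gains more than $2K/T+L/(N-1)$ per period.
   - *Regret bound (Theorem 3).* The regret is at most $KN$.

These bounds hold for all $N\ge2$ and $1\le\tau\le T$. They imply those of LFC, including their explicit constants (Corollary 1). The complete proof of Theorems 1–3 is in Appendix A.

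### 1.2. Further Analysis

Two examples show that both orders are sharp (Proposition 1). In particular, Theorem 3 closes the logarithmic gap between LFC's upper and lower bounds on regret. We do not revisit their auxiliary results on general convergence, exact equilibria, or cascade rewards.

## 2. Literature Review

**Learning from manipulated data.** Lykouris et al. (2018) study bandits under adversarial corruption, and Golrezaei et al. (2023) study ranking in the presence of fake users. Feng et al. (2020) consider self-interested arms with given budgets and analyze lump-sum spending.

The closest work is LFC, which contains the only earlier proof of the theorem that we know. The model, the policy, and the equilibrium profile are theirs. We also keep two ideas from their proof: comparing finite-market utilities with nonatomic ones, and using a lower bound on the profile's slope to keep agents apart. What is new here is the way the comparison is carried out, together with the sharper bounds that result.

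**Assortative matching and large contests.** The equilibrium profile is the price schedule that supports positive sorting in assignment models (Becker 1973, Sattinger 1979), and our verification of it is the usual one. Hoppe et al. (2009) study sorting by costly signals. Olszewski and Siegel (2016) show that equilibrium outcomes of large contests are approximately assortative, and Liu et al. (2022) prove a rank-preservation result for a continuum of strategic applicants. The limiting equilibrium concept goes back to Schmeidler (1973) and Mas-Colell (1984).

**Ranking from noisy scores.** Bounding rank displacement by misordered pairs is classical (Diaconis and Graham 1977). Zuk et al. (2007) use linearity of expectation to compute the mean pairwise agreement between true and noisy rankings. Our count is in the same spirit. Its key step is a form of the textbook inequality $\sum_{k\ge1}\mathbb P(W\ge k)\le\mathbb EW$ for $W\ge0$.

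## 3. Model, ETC, and the Manipulation Game

### 3.1. Problem Setup

We use the model of LFC. Let $N\ge2$ and $n:=N-1$. Agent $i\in[N]$ has quality $q^i:=(i-1)/n$, which the learner does not know. In each period $t\in[T]$, the learner uses past signals to choose a bijection $\sigma_t$ from $[N]$ to the grid $\Theta_N:=\{0,1/n,\dots,1\}$. Larger positions are better. Note that exactly $n\sigma_t(i)$ agents are placed below agent $i$.

**Rewards and signals.** Agent $i$ earns $F(q^i,\sigma_t(i))+\epsilon^i_t$ in period $t$. The learner sees
$$D^i_t=F(q^i,\sigma_t(i))+\epsilon^i_t+b^i_t,$$
where $b^i_t\ge0$ is the agent's inflation. The shocks $\epsilon^i_t$ are i.i.d., with mean zero and variance at most $\eta^2$ for some $\eta>0$. This covers LFC's sub-Gaussian shocks with variance proxy $\eta^2$.

**Agents' decisions.** Before period 1, agent $i$ chooses an *intensity* $b\ge0$ and buys a budget $Tb$ at unit cost $c>0$. He then chooses the amounts $b^i_t$ adaptively, subject to $\sum_tb^i_t\le Tb$. His per-period utility is
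$$\frac1T\sum_{t=1}^T\mathbb E\,F(q^i,\sigma_t(i))-cb. \tag{1}$$

**Learner's objective.** Regret is measured against the ranking by quality:
$$\mathcal R_T:=\sum_{i=1}^N\sum_{t=1}^T\mathbb E\big[F(q^i,q^i)-F(q^i,\sigma_t(i))\big]. \tag{2}$$

### 3.2. Assumptions

We impose the same conditions on $F$ as LFC do in their Assumption 2.

ASSUMPTION 1. *The function $F:[0,1]^2\to[0,\infty)$ is supermodular and of class $C^1$, and its partial derivatives $F_1$ and $F_2$ are positive on $[0,1]^2$.*

Our bounds depend on $F$ through three positive numbers:
$$\Delta:=F(1,1)-F(0,0),\qquad L:=\max_{[0,1]^2}F_2,\qquad m:=\min_{t\in[0,1]}F_2(t,t).$$
We write $y^+:=\max\{y,0\}$.

### 3.3. The Experiment-Then-Commit Policy

Fix an integer $\tau$ with $1\le\tau\le T$.

> **Algorithm 1** (ETC)
>
> PHASE 1. Display rankings $\sigma_1,\dots,\sigma_\tau$ that are fixed in advance, and record the scores $S^i:=\sum_{t\le\tau}D^i_t$.
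>
> PHASE 2. Sort the agents by score, giving higher scores better positions. Display the resulting ranking $\overline\sigma$ in all later periods.

LFC use cyclic shifts in Phase 1. Our proof allows any fixed schedule and any tie-breaking rule.

### 3.4. The Manipulation Game

Under ETC, the utilities (1) define a dynamic game among the agents. A profile is an *$\varepsilon$-equilibrium* if no agent can raise his utility by more than $\varepsilon$ through a unilateral change of strategy. An agent uses *lump-sum inflation* (LSI) if he spends his whole budget in period 1.

LFC's *budget competition game* is the restriction of the dynamic game to LSI strategies. An LSI profile that is an $\varepsilon$-equilibrium of the dynamic game is therefore also one of the budget competition game.

## 4. Nonatomic Game Analysis

Suppose that qualities are uniform on $[0,1]$ and that quality $q$ chooses the intensity
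$$\overline\pi(q):=\frac1c\int_0^qF_2(t,t)\,dt.$$
In the nonatomic game, the position obtained with intensity $b$ is the mass of agents whose intensity is at most $b$. This position and the resulting utility are
$$H(b):=\overline\pi^{-1}\big(\min\{b,\overline\pi(1)\}\big),\qquad U(q,b):=F(q,H(b))-cb.$$
Since $\overline\pi'\ge m/c$, for all $q\in[0,1]$ and $b,b'\ge0$ we have
$$H(\overline\pi(q))=q,\qquad H(b')-H(b)\le\frac cm\,(b'-b)^+. \tag{3}$$

THEOREM 1. **(Nonatomic equilibrium; LFC's Theorem 3)** *For all $q\in[0,1]$ and $b\ge0$, we have $U(q,b)\le U(q,\overline\pi(q))$.*

One can read $c\overline\pi(z)$ as the price of position $z$. Its slope equals the marginal value of position to an agent of quality $z$. By supermodularity, better agents are willing to move up from $z$, and worse agents are willing to move down.

## 5. Performance Guarantees in the Pre-limit

We return to finite $N$ and $T$. Let $\overline{\boldsymbol\Pi}$ be the profile in which each agent $j$ uses LSI with intensity $\overline\pi(q^j)$. When the opponents of agent $i$ follow this profile, we write $v^i(\Pi)$ for his utility from a strategy $\Pi$, and $v^i(b)$ for his utility from LSI with intensity $b$. Define
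$$\rho:=\frac{c\,(\tau\Delta+\eta\sqrt\tau)}{mT},\qquad K:=\tau\Delta+LT\rho=\tau\Delta+\frac{cL}{m}\big(\tau\Delta+\eta\sqrt\tau\big).$$

### 5.1. A Position Estimate

The following lemma says that, on average, an agent receives nearly the position he pays for.

LEMMA 1. **(Mean position error)** *Suppose that the opponents of agent $i$ follow $\overline{\boldsymbol\Pi}$, and that agent $i$ uses any strategy with intensity $b$. Put $x:=H(b)$. Then*
$$\mathbb E\,(\overline\sigma(i)-x)^+\le\rho+\frac{\mathbb I\{x\ne q^i\}}{n}.$$
*If agent $i$ uses LSI, the same bound holds for $\mathbb E\,(x-\overline\sigma(i))^+$.*

**Key intuition.** Agent $i$ can outrank agent $j$ only if $q^j\le x+Y^j$, where the margin $Y^j$ accounts for their true rewards in Phase 1. The margins are dependent, but they have a common distribution, with mean at most $\rho$. The expected number of such opponents is thus unchanged if all margins are replaced by a single one, $Y$. The interval $[0,x+Y]$ contains at most $n(x+Y)+1$ grid points. When $x=q^i$, one of these points is agent $i$ himself, which cancels the $+1$.

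### 5.2. Equilibrium Guarantees

THEOREM 2. **(Approximate equilibrium)** *Under ETC,*
$$\sup_{b\ge0,\ i\in[N]}\big|v^i(b)-U(q^i,b)\big|\le\frac KT+\frac L{N-1}.$$
*Moreover, $\overline{\boldsymbol\Pi}$ is a $\big(\frac{2K}T+\frac L{N-1}\big)$-equilibrium of the dynamic game.*

For fixed $\tau$, the gain from deviating is $\mathcal O(1/T+1/N)$, whatever the relative sizes of $N$ and $T$. Adaptive deviations need no separate treatment, because the first bound of Lemma 1 uses only the fact that an agent cannot spend more than his budget.

### 5.3. Regret Guarantees

When nobody deviates, the rounding term in Lemma 1 vanishes. Each agent then loses at most $L\rho=\mathcal O(1/T)$ per commitment period in expectation, and these losses have a bounded sum.

THEOREM 3. **(Regret bounded uniformly in the horizon)** *Under ETC and $\overline{\boldsymbol\Pi}$, we have $\mathcal R_T\le KN$.*

The main theorem of LFC follows.

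COROLLARY 1. **(LFC's Theorems 4 and 5)** *There are positive constants $\delta_1,\dots,\delta_4$, independent of $N,T,\tau$, and $\phi_1,\phi_2,\phi_3$, independent of $N,T$, with the following properties. Let*
$$\varepsilon:=\delta_1\frac\tau T+\delta_2\frac{\log T}T+\delta_3\exp\Big(-\frac{\log^2T}{4\tau\eta^2}\Big)+\frac{\delta_4}{N-1}.$$
*Then $|v^i(b)-U(q^i,b)|\le\varepsilon/2$ for all $i$ and $b$, the profile $\overline{\boldsymbol\Pi}$ is an $\varepsilon$-equilibrium, and under this profile*
$$\mathcal R_T\le\min\{\phi_1N+\phi_2cN\log T,\ \phi_3N^3\}.$$

Indeed, since $\sqrt\tau\le\tau$, we may take $\delta_1=2\Delta+2cL(\Delta+\eta)/m$, $\delta_4=2L$, and $\phi_1=\phi_3=K$, with arbitrary positive values for the other constants. Appendix C checks that LFC's particular values also work.

REMARK 1. The table compares the two proofs.

| Task | Proof in LFC | Proof here |
|---|---|---|
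| Adaptive deviations | Dominance of LSI after every history | The budget constraint |
| Effect of noise | Split into near and far opponents, then apply Hoeffding's inequality | One expected count |
| Passage to the continuum | Compare with an interim ranking, then bound the discretization error | The same count |
| Regret bounded in $T$ | Separate union bound for exact recovery, with two ranges of $T$ | The same count at $x=q^i$ |

## 6. Further Analysis

We now show that the orders in Theorems 2 and 3 are sharp. Part (i) below is an explicit instance of the lower bound in LFC's Proposition 1, with their argument.

PROPOSITION 1. **(Sharpness)**

*(i) Let $F(q,z)=(1+q)(1+z)$. For every deterministic policy, some assignment of the qualities to the agents gives $\mathcal R_T\ge N/6$.*

*(ii) Let $F(q,z)=q+z$ and $c=\tau=1$. Suppose that there is no noise and that $\sigma_1$ ranks by quality. Then agent $N$ can gain at least $\frac12\big(\frac1T+\frac1{N-1}\big)$ by deviating from $\overline{\boldsymbol\Pi}$.*

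Thus, for fixed $\tau$ and any fixed cost $c$, the regret of ETC under $\overline{\boldsymbol\Pi}$ has the optimal order jointly in $N$ and $T$. LFC obtain this conclusion when $c=\mathcal O(1/\log T)$; see their Remark 3. Part (ii) concerns $\overline{\boldsymbol\Pi}$ only, and other profiles may have smaller deviation gains.

## 7. Concluding Remarks

The guarantees for ETC rest on a comparison of scales. Equilibrium budgets are spread over a range of order $T$, while rewards and noise during experimentation have mean size of order one. Each agent is therefore displaced by $\mathcal O(1/T)$ on average, and a first-moment count is enough to prove it.

Like LFC's theorem, our results describe one approximate equilibrium. Whether comparable regret bounds hold at exact mixed equilibria of the finite game is a question that this argument does not address.

## References

Becker, Gary S. 1973. A theory of marriage: Part I. *Journal of Political Economy* **81**(4) 813–846.

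Diaconis, Persi, R. L. Graham. 1977. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B* **39**(2) 262–268.

Feng, Zhe, David Parkes, Haifeng Xu. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. *International Conference on Machine Learning*. 3092–3101.

Golrezaei, Negin, Vahideh Manshadi, Jon Schneider, Shreyas Sekar. 2023. Learning product rankings robust to fake users. *Operations Research* **71**(4) 1171–1196.

Hoppe, Heidrun C., Benny Moldovanu, Aner Sela. 2009. The theory of assortative matching based on costly signals. *Review of Economic Studies* **76**(1) 253–281.

Jin, Chen, Luyi Yang, Kartik Hosanagar. 2023. To brush or not to brush: Product rankings, consumer search, and fake orders. *Information Systems Research* **34**(2) 532–552.

Li, Qinzhen, Yifan Feng, Hongfan (Kevin) Chen. n.d. Learning to rank under strategic corruption: A nonatomic approach. Manuscript.

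Liu, Lydia T., Nikhil Garg, Christian Borgs. 2022. Strategic ranking. *International Conference on Artificial Intelligence and Statistics*. 2489–2518.

Lykouris, Thodoris, Vahab Mirrokni, Renato Paes Leme. 2018. Stochastic bandits robust to adversarial corruptions. *ACM Symposium on Theory of Computing*. 114–122.

Mas-Colell, Andreu. 1984. On a theorem of Schmeidler. *Journal of Mathematical Economics* **13**(3) 201–206.

Olszewski, Wojciech, Ron Siegel. 2016. Large contests. *Econometrica* **84**(2) 835–854.

Sattinger, Michael. 1979. Differential rents and the distribution of earnings. *Oxford Economic Papers* **31**(1) 60–71.

Schmeidler, David. 1973. Equilibrium points of nonatomic games. *Journal of Statistical Physics* **7**(4) 295–300.

Zuk, Or, Liat Ein-Dor, Eytan Domany. 2007. Ranking under uncertainty. *Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.5280.

## Appendix

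### A. Proofs of the Main Results (Theorems 1–3)

**Proof of Theorem 1.** Put $x:=H(b)$, so that $b\ge\overline\pi(x)$. Then
$$U(q,b)-U(q,\overline\pi(q))\le F(q,x)-F(q,q)-c\big(\overline\pi(x)-\overline\pi(q)\big)=\int_q^x\big[F_2(q,t)-F_2(t,t)\big]\,dt.$$
By supermodularity, $F_2$ is nondecreasing in its first argument. The integrand is therefore nonpositive for $t>q$ and nonnegative for $t<q$, so the integral is at most zero whether $x\ge q$ or $x<q$. ■

**Proof of Lemma 1.** Let $Z^j:=\sum_{t\le\tau}\epsilon^j_t$, and define the margins
$$Y^j:=\frac c{mT}\big(\tau\Delta+(Z^i-Z^j)^+\big),\qquad j\ne i.$$
They are nonnegative and identically distributed. Let $Y$ be any one of them. The difference $Z^i-Z^j$ is symmetric with variance at most $2\tau\eta^2$, so $\mathbb E(Z^i-Z^j)^+=\frac12\mathbb E|Z^i-Z^j|\le\eta\sqrt\tau$. Hence $\mathbb EY\le\rho$.

*Step 1: Compare two agents.* However agent $i$ spends his budget,
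$$S^i\le Tb+\tau F(1,1)+Z^i,\qquad S^j\ge T\overline\pi(q^j)+\tau F(0,0)+Z^j\quad(j\ne i).$$
If $j$ is placed below $i$, then $S^j\le S^i$, and so $T(\overline\pi(q^j)-b)\le\tau\Delta+Z^i-Z^j$. By (3), this gives $q^j\le x+Y^j$.

*Step 2: Count.* Let
$$A:=\#\{j\ne i:\ q^j\le x+Y^j\}+\mathbb I\{q^i<x\}.$$
Step 1 shows that $A\ge n\overline\sigma(i)$. Also, $A$ counts every grid point in $[0,x)$, so $A\ge\lceil nx\rceil\ge nx$. Therefore
$$n\,(\overline\sigma(i)-x)^+\le A-nx.$$
The first claim now follows from
$$\begin{aligned}
\mathbb EA&\overset{(a)}{=}\mathbb E\,\#\{j\ne i:\ q^j\le x+Y\}+\mathbb I\{q^i<x\}\\
&\overset{(b)}{\le}\mathbb E\,\#\{j\in[N]:\ q^j\le x+Y\}-\mathbb I\{q^i=x\}\\
&\overset{(c)}{\le}n(x+\rho)+\mathbb I\{q^i\ne x\}.
\end{aligned}$$
Here (a) is linearity of expectation, since each $Y^j$ is distributed as $Y$. Step (b) holds because the full count includes $j=i$ whenever $q^i\le x$. Step (c) holds because $[0,y]$ contains at most $ny+1$ grid points.

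*Step 3: Reflect.* If agent $i$ uses LSI, the score bounds in Step 1 also hold with the roles of the two agents exchanged. Each of the $n(1-\overline\sigma(i))$ agents $j$ placed above $i$ then satisfies
$$1-q^j\le1-x+\widetilde Y^j,$$
where $\widetilde Y^j$ is defined like $Y^j$ with $Z^j-Z^i$ in place of $Z^i-Z^j$. These margins are again distributed as $Y$, and the grid is invariant under $z\mapsto1-z$. Step 2, applied to the reflected qualities and positions, gives the second claim. ■

**Proof of Theorem 2.** Let $\Pi$ be a strategy of agent $i$ with intensity $b$, and put $x:=H(b)$. The costs cancel in the difference
$$v^i(\Pi)-U(q^i,b)=\frac1T\sum_{t=1}^T\mathbb E\big[F(q^i,\sigma_t(i))-F(q^i,x)\big]. \tag{A.1}$$
Each of the first $\tau$ summands lies in $[-\Delta,\Delta]$. Since $0<F_2\le L$, each later summand lies between $-L\,\mathbb E(x-\overline\sigma(i))^+$ and $L\,\mathbb E(\overline\sigma(i)-x)^+$. Lemma 1 and the identity $K=\tau\Delta+LT\rho$ give
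$$\max\big\{v^i(\Pi)-U(q^i,b),\ \ U(q^i,b)-v^i(b)\big\}\le\frac KT+\frac Ln\,\mathbb I\{x\ne q^i\}. \tag{A.2}$$
Taking $\Pi$ to be LSI proves the first assertion.

For the second, apply (A.2) at $b$, then Theorem 1, and then (A.2) at $\overline\pi(q^i)$, where the indicator vanishes:
$$v^i(\Pi)\le U(q^i,b)+\frac KT+\frac Ln\le U(q^i,\overline\pi(q^i))+\frac KT+\frac Ln\le v^i(\overline\pi(q^i))+\frac{2K}T+\frac Ln.$$
Randomized deviations satisfy the same bound by averaging. ■

**Proof of Theorem 3.** Take $b=\overline\pi(q^i)$, so that $x=q^i$. By (2), (A.1), and (A.2),
$$\mathcal R_T=T\sum_{i=1}^N\big[U(q^i,\overline\pi(q^i))-v^i(\overline\pi(q^i))\big]\le KN.\qquad\blacksquare$$

### B. Sharpness (Proposition 1)

**Proof of Proposition 1.** *Part (i).* Theorem 1 gives $F(q^i,z)-c\overline\pi(z)\le F(q^i,q^i)-c\overline\pi(q^i)$ for all $z\in[0,1]$. Setting $z=\sigma_t(i)$ and summing over $i$ shows that every period contributes nonnegative regret.

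The first ranking is chosen without data, so we may assign the qualities so that $\sigma_1(i)=1-q^i$. Period 1 then contributes
$$\sum_{i=1}^N(1+q^i)(2q^i-1)=2\sum_{i=1}^N\Big(q^i-\frac12\Big)^2=\frac{N(N+1)}{6(N-1)}\ge\frac N6.$$

*Part (ii).* Here $\overline\pi(q)=q$. Under $\overline{\boldsymbol\Pi}$, agent $N$ is always on top and has utility $2-1=1$. With budget zero, his score is $2$ while agent 1's score is $0$, so his committed position is at least $1/n$. His gain is therefore at least
$$\frac{2+(T-1)(1+1/n)}T-1=\frac1T+\frac1n-\frac1{Tn}\ge\frac12\Big(\frac1T+\frac1n\Big).\qquad\blacksquare$$

### C. The Explicit Constants of LFC

This appendix serves only to compare constants. In our notation, LFC's proofs specify
$$\delta_1=2\Delta\Big(1+\frac{2cL}m\Big),\qquad\delta_2=\frac{4cL}m,\qquad\delta_3=\delta_4=2L,$$
$$\phi_1=\tau\Delta\Big(1+\frac{2cL}m\Big)+Le^{\tau\eta^2},\qquad\phi_2=\frac{2L}m,\qquad\phi_3=\tau\Delta+\frac{c\Delta}m\Big(4\tau\Delta+\frac{8\eta\sqrt\tau}{\sqrt e}\Big).$$

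Position errors are at most one, so Lemma 1 holds with $\min\{1,\rho\}$ in place of $\rho$. Theorems 2 and 3 then hold with $K':=\tau\Delta+LT\min\{1,\rho\}$ in place of $K$.

For $u\ge0$ we have $1\le2u+e^{-u^2/4}$. This is clear for $u\ge1/2$ and follows from $e^{-y}\ge1-y$ otherwise. Hence $\min\{1,a\}\le2ua+e^{-u^2/4}$ for all $a\ge0$. Choosing $a=c\eta\sqrt\tau/(mT)$ and $u=\log T/(\eta\sqrt\tau)$ yields
$$K'\le\tau\Delta\Big(1+\frac{cL}m\Big)+\frac{2cL}m\log T+LT\exp\Big(-\frac{\log^2T}{4\tau\eta^2}\Big).$$
Thus $K'/T+L/n\le\varepsilon/2$ with LFC's values of $\delta_1,\dots,\delta_4$. Since $\log T-\log^2T/(4\tau\eta^2)\le\tau\eta^2$, we also obtain $K'\le\phi_1+\phi_2c\log T$.

Finally, the proof of Theorem 3 compares only positions on the grid, where $F(q,z)-F(q,z')\le n\Delta\,(z-z')^+$. We may therefore replace $L$ by $n\Delta$ in that proof, which gives
$$\mathcal R_T\le N(\tau\Delta+n\Delta T\rho)\le\phi_3N^2\le\phi_3N^3.$$
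Corollary 1 thus holds with LFC's constants. ■
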